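# Superquadratic convergence of natural gradient methods with memory, and their optimal order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu, Hu, Zhang, and Wen proved that a regularized mini-batch natural gradient method converges quadratically under a local error bound. We show that the same evaluations support a faster rate. A correction computed from earlier Jacobians keeps the quadratic rate under their assumptions and makes it superquadratic whenever the residual is twice differentiable at the limit. If the second derivative is $\nu$-Hölder and one suitable mini-batch is reused, the R-order is at least the root $\tau>2$ of $\tau^{r+1}=2\tau^r+\nu$, where $r$ is the rank of the Fisher information matrix. The method knows neither $r$ nor $\nu$, and solutions need not be isolated. This order is optimal among all methods, randomized ones included, that evaluate residuals and Jacobians at one point per iteration. Evaluating each sample at its own point does better still: for scalar outputs and Lipschitz second derivatives, the optimal order per $r$ sample evaluations lies between $2+1/(4r)$ and $2+O(r^{-1}\ln r)$.**

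***Index Terms*—Fisher information matrix, natural gradient method, local error bound, superquadratic convergence, lower bounds**

## I. Introduction

This paper concerns the local rate at which one can solve

$$\min_{\theta\in\mathbb R^n}\ h(\theta)=\frac1N\sum_{i=1}^N L(y_i,f(x_i,\theta)),\tag{1}$$

where $(x_i,y_i)$ are data, the model $f$ takes values in $\mathbb R^m$, and the loss $L(y,z)$ is twice continuously differentiable in $z$. Let $J_i(\theta)$ be the Jacobian of $f(x_i,\cdot)$. Let $G_i(\theta)$ and $H_i(\theta)$ be the gradient and Hessian of $L(y_i,\cdot)$ at $f(x_i,\theta)$. We call $G_i$ the residual of sample $i$. Its Jacobian is $A_i=H_iJ_i$.

For a mini-batch $B\subset[N]$, let $\mathcal G_B$, $\mathcal J_B$, and $\mathcal A_B$ be the stacks of $G_i$, $J_i$, and $A_i$ over $i\in B$, each divided by $\sqrt{|B|}$. Put $\mathcal H_B=\mathrm{Diag}(H_i:i\in B)$. The mini-batch gradient is $g_B=\mathcal J_B^\top\mathcal G_B$. If $L$ is a negative log-likelihood with $\nabla_z^2L$ independent of $y$, the mini-batch Fisher information matrix (FIM) is $F_B=\mathcal J_B^\top\mathcal H_B\mathcal J_B$.

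The local natural gradient method (NGM) of Wu, Hu, Zhang, and Wen [1, Algorithm 2] moves from $\theta$ to $\theta+d$, where

$$d=-P_B\mathcal G_B,\qquad P_B=(F_B+\lambda_BI)^{-1}\mathcal J_B^\top,\qquad\lambda_B=\|\mathcal G_B\|.\tag{2}$$

For zero-residual problems with a local error bound, [1, Theorem 2] states that this step squares the distance to the solution set, up to a constant, whenever the batch is accurate enough. That rate is exact for (2): on $h(\theta)=\theta^2/2$ with $f=\theta$, the new iterate is $\theta|\theta|/(1+|\theta|)$. We ask how much faster a method can be when it uses the same evaluations.

### A. Literature review

Natural gradients are due to Amari [2], and their relation to Gauss–Newton matrices is surveyed in [3]. For the square loss, (2) is a Levenberg–Marquardt (LM) step, whose quadratic convergence under an error bound was established in [4], [5]. Later results for sampled methods include linear rates for subsampled natural gradients on linear models [6] and superlinear rates for incremental Gauss–Newton methods [7].

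Orders above two are usually obtained from additional evaluation points. Under the error bound, Fan reached order three with one extra residual evaluation [8], and order $q+2$ with $q$ extra evaluations [9]. The King–Werner method [10] has order $1+\sqrt2$ at nonsingular roots, but evaluates the residual and the Jacobian at different points.

For one equation in one unknown, memory can replace the extra points [11]. With values and first derivatives, the limiting order is three [12]. For systems, Woźniakowski [13] showed that memory does not raise the maximal order in a class of stationary iterations, where the earlier points may be in unfavorable position. Tensor methods [14] estimate second derivatives from past iterates, and Welzel and Hauser [15] analyze secant updates of derivative tensors.

For quasi-Newton methods, the subquadratic order defined by $\tau^{n+1}=\tau^n+1$ is classical [16]. Griewank, Schlenkrich, and Walther [17] attain it without assuming that the steps are linearly independent. We are not aware of a superquadratic counterpart that uses one residual and one Jacobian at a common point, even for nonsingular square systems.

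### B. Contribution

For $r\ge0$ and $\nu\in[0,1]$, let $\tau_{r,\nu}$ be the root in $[2,3]$ of

$$\tau^{r+1}=2\tau^r+\nu.\tag{3}$$

Thus $\tau_{1,1}\approx2.414$, $\tau_{2,1}\approx2.206$, and $\tau_{r,\nu}-2\le\nu2^{-r}$. Below, $r$ is the rank of the FIM at a solution. Table I collects our results.

- We strengthen [1, Theorem 2] from quadratic to superquadratic convergence, with no additional evaluation and no condition on the geometry of the steps (Theorem 1). The extra hypothesis is that the $A_i$ are differentiable at the limit. The accuracy condition on the batches is weakened to a rank condition. The same correction raises the orders in [8], [9] (Corollary 1).
- We give a method that evaluates one sample per iteration and has order $2+1/(4r)$ per $r$ samples (Theorem 2). Its gain over two is exponentially larger than that of any method that evaluates those samples at a common point.
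- We prove lower bounds for all deterministic and randomized methods with unlimited memory (Theorems 3 and 4). They match Theorem 1 for every $r$ and $\nu$, and they match the gain in Theorem 2 up to a factor $O(\ln r)$.

TABLE I: Attained orders and upper limits on the R-order.

| Unit of work | Residuals | Attained | No method exceeds |
|---|---|---|---|
| One batch at one point | $C^2$ | Q-superquadratic | $2$ |
| One batch at one point | $C^{2,\nu}$ | $\tau_{r,\nu}$ | $\tau_{r,\nu}$ |
| One batch at one point | entire | $\tau_{r,1}$ | $\tau_{r-1,1}$ |
| $r$ samples at separate points, $m=1$ | $C^{2,1}$ | $2+1/(4r)$ | $2+O(r^{-1}\ln r)$ |

**Notation.** We write $[N]=\{1,\dots,N\}$ and use Euclidean and spectral norms. The subscript $B$ is dropped when $B=[N]$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the iteration index. An error sequence has R-order at least $\tau$ if it is eventually bounded by $\exp(-c\tau^k)$.

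**Organization.** Section II studies the step (2) on a mini-batch. Section III analyzes the NGM with memory, and Section IV treats the single-sample method. Section V contains the lower bounds.

## II. Relations between the error bound and the mini-batch FIM

Let $\Theta^*=\{\theta:\mathcal G(\theta)=0\}$ and $e(\theta)=\mathrm{dist}(\theta,\Theta^*)$. We write $\bar\theta$ for a point of $\Theta^*$ nearest to $\theta$.

**Assumption 1.** *There is a point $\theta^*\in\Theta^*$ such that the following hold on a ball around it.*

*(a) All $J_i$ and $H_i$ are Lipschitz continuous, and $\alpha_1I\preceq H_i\preceq\alpha_2I$ with $\alpha_1>0$.*

*(b) $\|\mathcal G(\theta)\|\ge\kappa\,e(\theta)$ for some $\kappa>0$.*

**Remark 1.** Assumption 2(a)–(c) of [1] implies Assumption 1 at every local minimizer, since it makes the local minimizers coincide with the nearby zeros of $\mathcal G$.

### A. Spanning mini-batches

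Put $r=\operatorname{rank}F(\theta^*)$. We assume $r\ge1$, since otherwise every point near $\theta^*$ is a solution. A batch $B$ is called *spanning* if $\operatorname{rank}F_B(\theta^*)=r$. The accuracy event in [1, Assumption 2(d)] includes the inequality

$$\|F_B(\theta)-F(\theta)\|\le L_F\lambda_B(\theta)^2.\tag{4}$$

Spanning is a weaker requirement.

**Proposition 1.** *Suppose that Assumption 1 holds.*

*(i) If $\theta$ is close enough to $\theta^*$, every batch satisfying (4) is spanning.*

*(ii) Let $J_i^\top H_iJ_i\preceq\Gamma F$ at $\theta^*$ for all $i$. The set obtained from $b$ independent uniform draws fails to be spanning with probability at most $r\exp(-b/\Gamma)$.*

*Proof.* We always have $\operatorname{rank}F_B(\theta^*)\le r$. For $\theta$ close to $\theta^*$, continuity and (4) make $\|F_B(\theta^*)-F(\theta^*)\|$ smaller than the least positive eigenvalue of $F(\theta^*)$. This gives (i).

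By the matrix Chernoff bound [18, Theorem 1.1], a sum of independent $r\times r$ matrices $0\preceq X_j\preceq\Gamma I$ with total mean $bI$ is singular with probability at most $r\exp(-b/\Gamma)$. Apply this on the range of $F(\theta^*)$ to the sampled matrices $F^{-1/2}J_i^\top H_iJ_iF^{-1/2}$. □

### B. Estimates for the natural gradient step

The next lemma transfers the error bound to spanning batches. The constancy of the rank on $\Theta^*$ is known [19], and we include a short proof.

**Lemma 1.** *Suppose that Assumption 1 holds, $B$ is spanning, and $\theta$ is close enough to $\theta^*$. Then*

*(i) $\mathcal A_B(\bar\theta)$ has rank $r$, and its nonzero singular values are at least $c$;*

*(ii) $\theta-\bar\theta=\mathcal A_B(\bar\theta)^\top u$ for some $u$ with $\|u\|\le Ce(\theta)$;*

*(iii) $c\,e(\theta)\le\lambda_B(\theta)\le Ce(\theta)$.*

*Proof.* Take $\xi\in\Theta^*$ near $\theta^*$ and a unit vector $v\perp\ker\mathcal A(\xi)$. For small $t>0$, let $\xi_t$ be a solution nearest to $\xi+tv$. Then $\|\xi_t-\xi\|\le2t$, so $\mathcal A(\xi)(\xi_t-\xi)=O(t^2)$ and $v^\top(\xi_t-\xi)=o(t)$. Hence $e(\xi+tv)\ge t-o(t)$, and the error bound gives $\|\mathcal A(\xi)v\|\ge\kappa$.

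No singular value of $\mathcal A(\xi)$ therefore lies in $(0,\kappa)$, and by continuity its rank is $r$. The $r$th singular value of $\mathcal A_B(\xi)$ is at least $c$, again by continuity, uniformly over the finitely many spanning batches. Since $\ker\mathcal A(\xi)\subset\ker\mathcal A_B(\xi)$, these kernels agree. This proves (i).

If $v\in\ker\mathcal A(\bar\theta)$, the error bound provides solutions of the form $\bar\theta+tv+O(t^2)$ for both signs of $t$. Minimality of $\|\theta-\bar\theta\|$ gives $v\perp\theta-\bar\theta$, and (ii) follows from (i). Finally, (iii) follows from (i), (ii), and $\mathcal G_B(\theta)=\mathcal A_B(\bar\theta)(\theta-\bar\theta)+O(e(\theta)^2)$. □

The second estimate below is a mini-batch form of the estimate behind [8], [9], with an inexact residual allowed.

**Lemma 2.** *In the setting of Lemma 1, let $e=e(\theta)>0$, $P=P_B(\theta)$, and let $d$ be given by (2). Then*

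$$\|P\|\le C,\qquad\|\theta+d-\bar\theta\|\le Ce^2.\tag{5}$$

*Moreover, for $\|\xi-\theta\|\le2e$ and every vector $\hat{\mathcal G}$,*

$$e(\xi-P\hat{\mathcal G})\le C\big(e\cdot e(\xi)+\|\hat{\mathcal G}-\mathcal G_B(\xi)\|\big).\tag{6}$$

*Proof.* In this proof all quantities refer to $B$, and to $\theta$ unless another argument is shown. Let $K=\mathcal H^{-1/2}\mathcal A$. By Lemma 1(i), each singular value $s$ of $K$ satisfies $s\ge c$ or $s\le Ce$. Since $\lambda\ge ce$, we have $s/(s^2+\lambda)\le C$ in both cases. Thus $P=(K^\top K+\lambda I)^{-1}K^\top\mathcal H^{-1/2}$ is bounded. Direct calculation gives

$$I-P\mathcal A=\lambda(F+\lambda I)^{-1},\qquad(I-\mathcal AP)\mathcal A=\lambda\mathcal HP^\top=O(e).\tag{7}$$

Put $w=\theta-\bar\theta$. Then $\mathcal G=\mathcal Aw+O(e^2)$, and Lemma 1(ii) gives $w=\mathcal J^\top\mathcal Hu+O(e^2)$. As $\|I-P\mathcal A\|\le1$,

$$w+d=(I-P\mathcal A)w+O(e^2)=\lambda P\mathcal Hu+O(e^2)=O(e^2).$$

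The function $e(\cdot)$ is 1-Lipschitz, so it suffices to prove (6) for $\hat{\mathcal G}=\mathcal G(\xi)$. The points $\xi$, $\bar\xi$, and $\xi-P\mathcal G(\xi)$ lie within $Ce$ of $\theta$. Hence

$$\mathcal G(\xi-P\mathcal G(\xi))=(I-\mathcal AP)\mathcal A(\xi-\bar\xi)+O(e\cdot e(\xi)).$$

Now use (7) and Lemma 1(iii). □

## III. Local convergence analysis of an NGM with memory

### A. An NGM with memory

We write $\mathcal G_k,\mathcal A_k,P_k,g_k,d_k$ for the quantities of the batch $B_k$ at $\theta_k$. Set $e_k=e(\theta_k)$, $\delta_k=\|d_k\|$, and $v_k=d_k/\delta_k$.

Fan's method [8] evaluates the residual at $\theta_k+d_k$ and solves a second system with the same matrix. We predict that residual instead:

$$\hat{\mathcal G}_k=\mathcal G_k+\mathcal A_kd_k+\tfrac12\delta_k^2Z_k,\qquad\theta_{k+1}=\theta_k+d_k-P_k\hat{\mathcal G}_k.\tag{8}$$

Here $Z_k$ stacks vectors $Z_{k,i}/\sqrt{|B_k|}$, and $Z_{k,i}$ estimates the second derivative of $G_i$ along $v_k$.

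To define $Z_{k,i}$, let $V=\{j<k:i\in B_j\}$. If $V$ is empty, set $Z_{k,i}=0$. Otherwise form the secant vectors

$$Y_j=\delta_j^{-1}\big(A_i(\theta_k)-A_i(\theta_j)\big)v_k,\qquad j\in V,$$

and proceed in three steps.

*Coarse estimate.* Let $j^\circ$ attain

$$\beta_{k,i}=\min_{j\in V}\Big\{\|v_k-v_j\|+\frac1{j+1}\Big\}.\tag{9}$$

*Fine estimates.* For $\mu\in[0,1]$, define

$$\epsilon(\mu)^2=\min_{\gamma\in\mathbb R^V}\Big\{\Big\|v_k-\sum_{j\in V}\gamma_jv_j\Big\|^2+\sum_{j\in V}\gamma_j^2\delta_j^{2\mu}\Big\},\tag{10}$$

and let $Z(\mu)=\sum_j\gamma_jY_j$ for the minimizing $\gamma$.

*Selection.* On the grid $\{0,k^{-2},2k^{-2},\dots,1\}$, let $\hat\mu$ be the largest point such that

$$\|Z(\hat\mu)-Z(\mu)\|\le k\,\epsilon(\mu)\quad\text{for all grid points }\mu\le\hat\mu.\tag{11}$$

Let $Z_{k,i}$ be the projection of $Z(\hat\mu)$ onto the closed ball with center $Y_{j^\circ}$ and radius $\sqrt{\beta_{k,i}}$.

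Rule (11) is Lepski's principle [20] for adapting to unknown smoothness. The projection protects the method when no Hölder exponent is valid.

---

**Algorithm 1** NGM with memory

**Input:** $\theta_0$. For $k=0,1,\dots$:

1. Choose $B_k$ and evaluate $G_i,J_i,H_i$ at $\theta_k$ for $i\in B_k$. Stop if $g_k=0$.
2. Compute $d_k$ by (2).
3. Compute $Z_{k,i}$ for $i\in B_k$ by (9)–(11) and the projection.
4. Compute $\theta_{k+1}$ by (8).

---

The evaluations are those of [1, Algorithm 2], and so is the one matrix to be factorized. The added costs are a second solve, the storage of past Jacobians and their products with $v_k$, and least-squares problems in at most $k$ unknowns.

### B. Superquadratic convergence

The proof has three steps. We first show that the correction preserves quadratic convergence. We then bound the next error in terms of the error of $Z_{k,i}$. Finally, a determinant argument shows that a step whose direction is poorly predicted improves the later predictions by a compensating amount.

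For the rest of this section, Assumption 1 holds, all batches are spanning, and $\theta_0$ is close enough to $\theta^*$. By (5), the algorithm can stop only at a solution, so we consider infinite runs.

**Lemma 3.** *The iterates converge to a point $\theta_\infty\in\Theta^*$. The sequence $\delta_k<1$ is decreasing, $e_k/2\le\delta_k\le2e_k$, and*

$$e_{k+1}\le Ce_k^2,\qquad\|\theta_k-\theta_\infty\|\le4e_k,\qquad\|\theta_k+d_k-\theta_\infty\|\le Ce_k^2.\tag{12}$$

*Proof.* Suppose inductively that $e_{j+1}\le e_j/8$ and $\|\theta_{j+1}-\theta_j\|\le2e_j$ for $j<k$. Then $\|\theta_k-\theta_j\|\le4e_j$. In particular, the iterates so far lie where Lemma 2 applies, and (5) gives $e_j/2\le\delta_j\le2e_j$ for $j\le k$.

Lipschitz continuity of $A_i$ now gives $\|Y_j\|\le C$. Since $\beta_{k,i}\le3$, we get $\|Z_k\|\le C$. Consequently,

$$\hat{\mathcal G}_k=\mathcal G_{B_k}(\theta_k+d_k)+O(e_k^2)=O(e_k^2).$$

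Both $\theta_k+d_k$ and $\theta_{k+1}$ are therefore within $Ce_k^2$ of $\bar\theta_k$. This closes the induction when $e_0$ is small. Summing the step lengths gives the remaining claims. □

**Assumption 2.** *(a) Each $A_i$ is differentiable at $\theta_\infty$, with derivative $s\mapsto T_i[s]$.*

*(b) For some $\nu\in(0,1]$ and each $i$, we have $A_i(\theta_\infty+s)=A_i(\theta_\infty)+T_i[s]+O(\|s\|^{1+\nu})$ with $T_i$ linear.*

**Remark 2.** Part (a) holds if the $G_i$ are $C^2$, and part (b) holds if they are $C^{2,\nu}$. Under Assumption 1 alone, the $A_i$ are already differentiable at almost every point near $\theta^*$, by Rademacher's theorem.

From here to the end of the section, constants may depend on the run. Put $Z_{k,i}^*=T_i[v_k]v_k$ and

$$\omega(t)=t+\max_i\sup_{0<\|s\|\le4t}\frac{\|A_i(\theta_\infty+s)-A_i(\theta_\infty)-T_i[s]\|}{\|s\|}.$$

Then $\omega(t)\to0$ as $t\to0$ under (a), and $\omega(t)\le Ct^\nu$ under (b).

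**Lemma 4.** *Under Assumption 2(a),*

$$\|Y_j-T_i[v_j]v_k\|\le C\omega(e_j)\quad(j\in V),\tag{13}$$

$$e_{k+1}\le Ce_k^2\Big(\omega(e_k)+\max_{i\in B_k}\|Z_{k,i}-Z_{k,i}^*\|\Big).\tag{14}$$

*Furthermore, $\max_{i\in B_k}\beta_{k,i}\to0$ and $\max_{i\in B_k}\|Z_{k,i}-Z^*_{k,i}\|\to0$.*

*Proof.* For $j<k$, (12) gives $\theta_k-\theta_j=d_j+O(e_j^2)$ and

$$A_i(\theta_k)-A_i(\theta_j)=T_i[\theta_k-\theta_j]+O(e_j\omega(e_j)).$$

This proves (13). The segment from $\theta_k$ to $\theta_k+d_k$ lies within $4e_k$ of $\theta_\infty$. Integrating $A_i$ along it gives

$$G_i(\theta_k+d_k)=G_i(\theta_k)+A_i(\theta_k)d_k+\tfrac12\delta_k^2Z^*_{k,i}+O(e_k^2\omega(e_k)).$$

Then (14) follows from (5) and from (6) with $\xi=\theta_k+d_k$.

There are finitely many samples, so it suffices to prove the limits for one sample $i$ that is visited infinitely often. Suppose that $\beta_{k,i}>2\eta>0$ at infinitely many visits. By (9), the directions $v_k$ at those visits with $k\ge1/\eta$ are pairwise more than $\eta$ apart. This contradicts compactness of the unit sphere. Thus $\beta_{k,i}\to0$, which forces $j^\circ\to\infty$. By (13),

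$$\|Y_{j^\circ}-Z^*_{k,i}\|\le C\big(\beta_{k,i}+\omega(e_{j^\circ})\big)\to0.\tag{15}$$

Finally, $\|Z_{k,i}-Y_{j^\circ}\|\le\sqrt{\beta_{k,i}}$. □

Write $a_k=\ln(1/\delta_k)$. The difference $a_{k+1}-2a_k$ measures the gain of one step over quadratic convergence, and we now bound sums of these gains. The telescoping of determinants in the proof is the device known as the elliptical potential lemma [21].

**Lemma 5.** *Under Assumption 2(b), there is $k_0$ with the following property. If the iterations $k_0\le j_1<\dots<j_p=k$ use the same batch and $p>r$, then*

$$\sum_{l=1}^p(a_{j_l+1}-2a_{j_l})\ge\nu\sum_{l=1}^{p-r}a_{j_l}-\frac{Ca_k}{k^2}.\tag{16}$$

*Proof.* We first bound the estimation error at a large iteration $k$. Since $e_j^\nu\le C/(j+1)$, the bound (15) is at most $C\beta_{k,i}\le\sqrt{\beta_{k,i}}$. So $Z^*_{k,i}$ lies in the projection ball, and projecting cannot increase the error.

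For $\mu\le\nu$, (13) and the Cauchy–Schwarz inequality give

$$\|Z(\mu)-Z^*_{k,i}\|\le C\Big\|v_k-\sum_j\gamma_jv_j\Big\|+C\sum_j|\gamma_j|\delta_j^\mu\le C\sqrt k\,\epsilon(\mu).$$

Let $\nu_k$ be the largest grid point not exceeding $\nu$. As $\epsilon(\cdot)$ is nonincreasing, $\nu_k$ passes the test (11) once $2C\sqrt k\le k$. Hence $\hat\mu\ge\nu_k$, and

$$\|Z_{k,i}-Z^*_{k,i}\|\le2k\,\epsilon(\nu_k)\le2k\,\delta_k^{-1/k^2}\epsilon(\nu).\tag{17}$$

The last inequality uses $\nu-\nu_k\le k^{-2}$ and $\delta_k\le\delta_j<1$. Choose $k_0\ge2$ so that (17) and $a_{k+1}\ge\frac32a_k$ hold for $k\ge k_0$. The latter is possible by (12).

Now define

$$M_0=I,\qquad M_l=M_{l-1}+\delta_{j_l}^{-2\nu}v_{j_l}v_{j_l}^\top.$$

At iteration $j=j_l$, the set $V$ of every sample in the batch contains $j_1,\dots,j_{l-1}$. Restrict (10) to these indices and use the identity

$$\min_u\{\|v-Wu\|^2+\|u\|^2\}=v^\top(I+WW^\top)^{-1}v.$$

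This gives $\epsilon(\nu)^2\le v_j^\top M_{l-1}^{-1}v_j$. By (14), (17), and the matrix determinant lemma,

$$\delta_{j+1}\le Cj\,\delta_j^{2-1/j^2}\big(\delta_j^{2\nu}+v_j^\top M_{l-1}^{-1}v_j\big)^{1/2}=Cj\,\delta_j^{2+\nu-1/j^2}\Big(\frac{\det M_l}{\det M_{l-1}}\Big)^{1/2}.\tag{18}$$

We bound the eigenvalues of $M_p$ by the min–max principle. For $1\le l\le r$, restrict its quadratic form to the vectors orthogonal to the last $l-1$ directions. This shows that the $l$th largest eigenvalue is at most $Ck\,\delta_{j_{p-l+1}}^{-2\nu}$.

For the remaining eigenvalues, Lemma 1(ii), (5), and (12) give

$$d_j=-\mathcal A(\theta_\infty)^\top u_j+O(e_j^2)$$

for some vector $u_j$. Hence $|w^\top v_j|\le C\delta_j\le C\delta_j^\nu$ for every unit vector $w\in\ker\mathcal A(\theta_\infty)$. This kernel has codimension $r$, so the other $n-r$ eigenvalues are at most $Ck$. Therefore

$$\tfrac12\ln\det M_p\le\nu\sum_{l=p-r+1}^pa_{j_l}+\tfrac n2\ln(Ck).$$

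Take logarithms in (18) and sum over $l$. We obtain (16) with a loss of at most $\sum_{j=k_0}^ka_j/j^2+Ck\ln k$. This is $O(a_k/k^2)$, because $a_j\le(2/3)^{k-j}a_k$ for $k_0\le j\le k$. □

We can now prove the main result.

**Theorem 1.** *Suppose that Assumption 1 holds, $\theta_0$ is close enough to $\theta^*$, and all batches are spanning. Then Algorithm 1 either stops at a solution or converges to some $\theta_\infty\in\Theta^*$, with $e_k\le\|\theta_k-\theta_\infty\|\le4e_k$. In the second case:*

*(i) $e_{k+1}\le Ce_k^2$ for all $k$.*

*(ii) Under Assumption 2(a), $e_{k+1}/e_k^2\to0$.*

*(iii) Under Assumption 2(b), the R-order is at least $(2^\ell+\nu)^{1/\ell}>2$, where $\ell=Mr+1$ and $M$ is the number of distinct batches used.*

*(iv) Under Assumption 2(b), if the batch is eventually constant, then for all large $k$,*

$$\|\theta_k-\theta_\infty\|\le\exp(-c\,\tau_{r,\nu}^{\,k}).$$

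*Proof.* Lemma 3 gives convergence and (i), and Lemma 4 gives (ii).

For (iii), some batch occurs $r+1$ times among the iterations $k,\dots,k+\ell-1$. For large $k$, Lemma 5 shows that the gains at these iterations total at least $\nu a_k-Ca_{k+\ell}/k^2$. Every gain is at least $-C$ by (i). Hence

$$a_{k+\ell}-2^\ell a_k=\sum_{j=k}^{k+\ell-1}2^{k+\ell-1-j}(a_{j+1}-2a_j)\ge\nu a_k-\frac{Ca_{k+\ell}}{k^2}.$$

Since $\prod_k(1+C/k^2)<\infty$, iterating gives $a_k\ge c(2^\ell+\nu)^{k/\ell}$.

For (iv), enlarge $k_0$ so that the batch is constant from $k_0$ on, and set $S_k=\sum_{j=k_0}^ka_j$. Apply Lemma 5 to $k_0,\dots,k$. For large $k$ it yields

$$S_{k+1}\ge(1-C/k^2)(2S_k+\nu S_{k-r}).$$

Let $\tau=\tau_{r,\nu}$ and $s_k=\min_{k-r\le j\le k}S_j\tau^{-j}$. By (3), $s_{k+1}\ge(1-C/k^2)s_k$, so $s_k$ is bounded away from zero. Finally, $S_k\le3a_k$ because $a_{j+1}\ge\frac32a_j$. Thus $a_k\ge c\tau^k$. □

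**Remark 3.** Theorem 1 holds path by path. If the accuracy event of [1] has conditional probability at least $p_k$ at iteration $k$, Proposition 1(i) shows that the theorem applies with probability at least $\prod_kp_k$. Alternatively, one may draw $\lceil\Gamma\ln(r/\varepsilon)\rceil$ samples once and reuse them. The batch conditions of all four parts then hold with probability at least $1-\varepsilon$.

Memory also improves the multi-step methods of [8], [9], which have order $q+2$ with $q$ extra residual evaluations.

**Corollary 1.** *Follow (8) by $q$ steps $\xi\leftarrow\xi-P_k\mathcal G_{B_k}(\xi)$, and let $\theta_{k+1}$ be the result. Under the hypotheses of Theorem 1(ii), $e_{k+1}=o(e_k^{q+2})$. Under those of Theorem 1(iv), the R-order is at least the root $\tau>q+2$ of $\tau^{r+1}=(q+2)\tau^r+\nu$.*

*Proof.* The extra steps have length $O(e_k^2)$, so Lemma 3, (13), and (17) remain valid. By (6), each of them multiplies the distance to $\Theta^*$ by at most $Ce_k$. Thus (14) and (18) gain factors $e_k^q$ and $\delta_j^q$, respectively. The rest of the argument applies to the gains $a_{j+1}-(q+2)a_j$. □

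## IV. Local convergence analysis of a single-sample method

The gain $\tau_{r,1}-2$ is exponentially small because curvature must be learned in $r$ directions, and the oldest of these data are $r$ iterations old. This changes when samples are refreshed one at a time. The error is then dominated by the stalest sample, so it points in nearly the same direction whenever that sample is revisited.

Let $m=1$ and $r\ge2$. Every spanning batch then contains a spanning batch $B$ of size $r$. We take such a $B$ as input and relabel it as $\{0,\dots,r-1\}$. We work in the $r$-dimensional affine space $\mathcal S=\theta_0+\operatorname{range}\mathcal A_B(\theta_0)^\top$, and all derivatives in this section are taken along $\mathcal S$.

At iteration $k$, let $i=k\bmod r$. For $k\ge r$, put $s=\theta_k-\theta_{k-r}$ and $u=\nabla G_i(\theta_k)-\nabla G_i(\theta_{k-r})$. We use Powell's symmetric secant formula [22],

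$$Q_k=\frac{us^\top+su^\top}{\|s\|^2}-\frac{(u^\top s)ss^\top}{\|s\|^4},$$

which satisfies $Q_ks=u$. We set $Q_k=0$ if $k<r$ or $s=0$. The model of $G_i$ is

$$\varphi_k(\theta)=G_i(\theta_k)+\nabla G_i(\theta_k)^\top(\theta-\theta_k)+\tfrac12(\theta-\theta_k)^\top Q_k(\theta-\theta_k).\tag{19}$$

---

**Algorithm 2** Single-sample method with memory

**Input:** $\theta_0$ and $B$. Set $\theta_1=\dots=\theta_{r-1}=\theta_0$. For $k=0,1,\dots$:

1. If $k\ge r$, let $\theta_k$ be the common zero of $\varphi_{k-r},\dots,\varphi_{k-1}$ in $\mathcal S$ nearest to $\theta_{k-1}$.
2. Evaluate sample $k\bmod r$ at $\theta_k$ and form $\varphi_k$.

---

Step 1 uses no evaluation. With $Q_k=0$, the scheme reduces to an incremental Gauss–Newton method as in [7].

**Theorem 2.** *Suppose that Assumption 1 holds, $m=1$, $r\ge2$, and the $G_i$ have Lipschitz second derivatives near $\theta^*$. If $\theta_0$ is close enough to $\theta^*$, then Algorithm 2 is well defined and, for some $\theta_\infty\in\Theta^*$,*

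$$\|\theta_k-\theta_\infty\|\le\exp(-c\,\sigma^{k/r}),\qquad\sigma=2+\frac1{4r}.$$

*Proof.* Near $\theta^*$, the Jacobian of $\mathcal G_B$ along $\mathcal S$ is uniformly invertible. By the inverse function theorem, $\mathcal G_B$ has a zero $\theta_\infty\in\mathcal S$ within $Ce(\theta_0)$ of $\theta_0$. It belongs to $\Theta^*$ by Lemma 1(iii). Take it as the origin, and write $\rho_k=\|\theta_k\|$ and $n_j=\nabla G_{j\bmod r}(0)$.

While the iterates remain near the origin, $\|Q_j\|\le C$. Thus

$$|\varphi_j(0)|\le C\rho_j^2,\qquad\|\nabla\varphi_j(\theta)-n_j\|\le C(\rho_j+\|\theta\|).$$

Any $r$ consecutive vectors $n_j$ form a basis. The contraction principle therefore gives a unique zero of the model system in a fixed small ball, and

$$\rho_k\le C\max_{k-r\le j<k}|\varphi_j(0)|\le C\max_{k-r\le j<k}\rho_j^2.\tag{20}$$

For small $\rho_0$ this is the zero selected in step 1, and $\rho_k\le\rho_0$ for all $k$. The equation $\varphi_j(\theta_k)=0$ also gives

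$$|n_j^\top\theta_k|\le C(\rho_j^2+\rho_k^2),\qquad k-r\le j<k.\tag{21}$$

Let $t=\sigma^{1/r}$ and $E_k=\rho_0^{\,t^{k-3r}}$. We prove $\rho_k\le E_k$ by induction. This holds for $k\le3r$. For $k>3r$, assume it for all earlier indices and fix $j$ with $k-r\le j<k$. We shall bound $|\varphi_j(0)|$.

If $\rho_{j-r}\le E_{j-r+1}$, then (20) gives $\rho_j\le CE_{j-r+1}^2$. Hence $|\varphi_j(0)|\le CE_{j-r+1}^4$.

Otherwise (20) gives $\rho_j\le C\rho_{j-r}^2$, so $s=\theta_j-\theta_{j-r}$ has norm at least $\rho_{j-r}/2$. The matrix $\Delta=Q_j-\nabla^2G_{j\bmod r}(0)$ is symmetric and bounded, and $\|\Delta s\|\le C\rho_{j-r}\|s\|$. Let $w$ be the component of $\theta_j$ orthogonal to $s$. Taylor's formula gives

$$|\varphi_j(0)|\le\tfrac12|\theta_j^\top\Delta\theta_j|+C\rho_j^3\le C(\rho_j^2\rho_{j-r}+\|w\|^2).$$

Consider the line through the origin orthogonal to $n_{j-r+1},\dots,n_{j-1}$. By (21), $\theta_j$ is within $CE_{j-r+1}^2$ of this line. Since $n_j$ has period $r$, the point $\theta_{j-r}$ is within $CE_{j-2r+1}^2$ of the same line. The parallelogram spanned by these two points has area $\|w\|\|s\|$, so

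$$\|w\|\|s\|\le C\big(\rho_jE_{j-2r+1}^2+\rho_{j-r}E_{j-r+1}^2\big).$$

Using $\rho_j^2/\rho_{j-r}^2\le C\rho_j$, we conclude in both cases that

$$|\varphi_j(0)|\le C\big(E_j^2E_{j-r}+E_jE_{j-2r+1}^4+E_{j-r+1}^4\big).\tag{22}$$

As powers of $E_{j-2r}$, the three terms have exponents $2\sigma^2+\sigma$, $\sigma^2+4t$, and $4\sigma t$. Each exceeds $\sigma^3$. For the first, this follows from $\sigma<1+\sqrt2$. For the other two, it follows from

$$\sigma^2<\sigma^2(\sigma-1)\le4+\frac9{4r}<4+\frac{4\ln2}r\le4t.$$

Since $E_{j+r}=E_{j-2r}^{\sigma^3}$, the strict inequalities absorb the constants in (20) and (22) when $\rho_0$ is small. Hence $\rho_k\le\max_{k-r\le j<k}E_{j+r}=E_k$. □

## V. Lower bounds on the error of arbitrary methods

### A. The hard instances

Let $n=N=r$ and $m=1$, and let the parameter domain be the closed unit ball $D\subset\mathbb R^r$. Take $L(y,z)=\frac12(z-y)^2$, $y_i=0$, and

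$$G_i(\theta)=f(x_i,\theta)=[\theta]_i-\Phi_i(\theta).\tag{23}$$

Fix $0<\eta\le1/(4\sqrt r)$. If $\Phi$ and its Jacobian are bounded by $\eta$ on $D$, then $\Phi$ has a unique fixed point $\theta^*\in D$, and $\|\theta^*\|\le\eta$. Assumption 1 holds there with rank $r$. Instances with larger $n$ and $N$ are obtained by adding unused parameters and repeating samples.

We consider two classes of methods.

- A *batch method* chooses $\theta_k\in D$ at step $k$ and receives $G_i(\theta_k)$ and $\nabla G_i(\theta_k)$ for all $i$. This covers every choice of mini-batch.
- A *sample method* chooses $(i_k,\theta_k)\in[r]\times D$ and receives these data for $i=i_k$ only.

The choices are arbitrary measurable functions of an independent random seed and the earlier answers. Let $\mathcal F_k$ be the $\sigma$-algebra generated by the seed and the answers before step $k$.

The components $\Phi_i$ will be independent copies of a series $\kappa_0\sum_p\xi_p\psi_p$ with independent standard Gaussian coefficients $\xi_p$. Let $\mathbb H$ be the Hilbert space with orthonormal basis $\{\kappa_0\psi_p\}$. We use two families.

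*Hölder family, $\nu\in[0,1]$.* Index the real orthonormal trigonometric basis on $[-\pi,\pi]^r$ by its frequencies $p\in\mathbb Z^r$. Let $\psi_p$ be the $p$th basis function multiplied by

$$w_p=(1+\|p\|)^{-2-\nu-r/2}\ln^{-2}(2+\|p\|).$$

The series is almost surely in $C^{2,\nu}$, where $C^{2,0}=C^2$, by a standard argument [23]. The block $2^{l-1}\le1+\|p\|<2^l$ has pointwise standard deviation at most $C2^{-(2+\nu)l}l^{-2}$. By Bernstein's inequality, its $C^{2,\nu}$ norm is at most $C2^{(2+\nu)l}$ times its largest absolute value on a grid of $C2^{lr}$ points. The Gaussian maximal inequality bounds its expected norm by $Cl^{-3/2}$, which is summable.

*Entire family.* Let $\psi_p(\theta)=\theta^p/\sqrt{p!}$ for multi-indices $p$. The series is almost surely entire, because $\sum_pR^{|p|}/\sqrt{p!}<\infty$ for every $R$.

Let $\Omega$ be the event that $\Phi$, its first two derivatives, and the Hölder seminorm of its second derivative are bounded by $\eta$ on $D$. The seminorm is omitted for $\nu=0$ and has exponent one for the entire family. Choose $\kappa_0>0$ so small that $P(\Omega)>0$. A *random instance* is (23) with $\Phi$ conditioned on $\Omega$. Its law does not depend on the method. All probabilities in the proofs refer to the unconditioned law.

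The proofs rest on two lemmas. The first shows that a perturbation invisible to past queries keeps $\theta^*$ away from an affine subspace chosen by the method. The second constructs such perturbations. We say that a function is *flat* at a point if its value and gradient vanish there.

**Lemma 6.** *Suppose that the following objects are $\mathcal F_k$-measurable: an index $i$; an affine subspace $\mathcal L$ with a unit normal $v$ satisfying $|[v]_i|\ge r^{-1/2}$; numbers $u,t>0$; and a unit vector $\phi\in\mathbb H$ that is flat at every earlier query of sample $i$. Then*

$$P\big(\Omega,\ \mathrm{dist}(\theta^*,\mathcal L)\le u,\ \phi(\theta^*)\ge t\ \big|\ \mathcal F_k\big)\le2\sqrt r\,u/t.$$

*Proof.* The answers reveal linear functionals of $\Phi$, and each functional is determined by the seed and the preceding answers. By successive conditioning, the law of $\Phi$ given $\mathcal F_k$ is the Gaussian law obtained by treating the queries as fixed; see [24, Chapter 6].

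In $\mathbb H$, the function $\phi$ is orthogonal to the representers of all observations of $\Phi_i$. Conditionally, we may therefore write $\Phi=\Psi+\xi\phi\,\mathbf e_i$, where $\mathbf e_i$ is the $i$th coordinate vector and $\xi$ is standard Gaussian and independent of $\Psi$.

Fix $\Psi$. Suppose that two values $\xi,\xi'$ both produce the event, with fixed points $\theta,\theta'$. Let $\Phi$ be the map for $\xi$, and put $\Delta=(\xi-\xi')\phi(\theta')$. Then

$$\theta-\theta'=\Phi(\theta)-\Phi(\theta')+\Delta\mathbf e_i.$$

Since $\Phi$ is $\eta$-Lipschitz, $\|\theta-\theta'\|\le\frac43|\Delta|$. It follows that

$$2u\ge|v^\top(\theta-\theta')|\ge\Big(\frac1{\sqrt r}-\frac{4\eta}3\Big)|\Delta|\ge\frac{2t}{3\sqrt r}|\xi-\xi'|.$$

So the event confines $\xi$ to an interval of length $3\sqrt r\,u/t$. The Gaussian density is at most $(2\pi)^{-1/2}$, which gives the bound. □

**Lemma 7.** *Consider the Hölder family and put $Q=r+5$. Let $X,X'\subset D$ contain at most $k$ points in total, let $\mathcal L$ be the affine hull of $X$, and let $0<\rho\le1/2$. There is a unit vector $\phi\in\mathbb H$, depending measurably on these data, that is flat on $X\cup X'$ and satisfies*

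$$\phi(\theta)\ge\frac{c\,\rho^\nu\min\{\rho,\mathrm{dist}(\theta,\mathcal L)\}^2}{(k+1)^{Q+1}\ln^2(1/\rho)}\tag{24}$$

*for all $\theta\in D$ with $\mathrm{dist}(\theta,X')\ge\rho$. The distance to an empty set is $+\infty$.*

*Proof.* Fix a smooth function $\chi:\mathbb R^r\to[0,1]$ that is zero for $\|\theta\|\le1/2$ and one for $\|\theta\|\ge1$. Let $W(\theta)=\prod_{x\in X}\chi((\theta-x)/\rho)$, and define $W'$ from $X'$ in the same way. Put

$$\phi_0=W'\big[W+(1-W)\rho^{-2}\mathrm{dist}(\cdot,\mathcal L)^2\big],$$

omitting the second summand if $X$ is empty. This function is flat on $X\cup X'$. At the points in question, it is at least $\rho^{-2}\min\{\rho,\mathrm{dist}(\theta,\mathcal L)\}^2$.

The function $\phi_0-1$ is supported in at most $k$ balls of radius $\rho$ inside $(-\pi,\pi)^r$. On the support of $1-W$ we have $\mathrm{dist}(\cdot,\mathcal L)\le\rho$. Hence the derivatives of $\phi_0-1$ of order $j\le Q$ are bounded by $C((k+1)/\rho)^j$.

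From $2+\|p\|\le\rho^{-1}(1+\rho\|p\|)$ we obtain

$$w_p^{-1}\le C\rho^{-2-\nu-r/2}\ln^2(1/\rho)\,(1+\rho\|p\|)^Q.$$

Parseval's identity, applied to $\phi_0-1$ and its derivatives of order $Q$, now gives

$$\|\phi_0\|_{\mathbb H}\le C\rho^{-2-\nu}(k+1)^{Q+1}\ln^2(1/\rho).$$

Take $\phi=\phi_0/\|\phi_0\|_{\mathbb H}$. □

### B. Batch methods

**Theorem 3.** *Fix any batch method. On a random instance, there is almost surely a finite number $C$ such that*

$$\|\theta_k-\theta^*\|\ge\exp(-C\tau^k)\quad\text{for all }k,$$

*where $\tau=\tau_{r,\nu}$ for the Hölder family and $\tau=\tau_{r-1,1}$ for the entire family.*

*Proof.* Let $\mathcal L_k$ be the affine hull of the iterates $\theta_j$ with $k-r<j\le k$. It is $\mathcal F_k$-measurable and has dimension less than $r$. Choose a unit normal by Gram–Schmidt, and let $i$ index a coordinate of largest modulus, as Lemma 6 requires. For numbers $u_j$ chosen below, let

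$$\mathcal E_k=\Omega\cap\{\mathrm{dist}(\theta^*,\mathcal L_j)>u_j\text{ for all }j<k\}.$$

On $\mathcal E_k$ we have $\|\theta_j-\theta^*\|>u_j$ for $j<k$.

*Hölder family.* For $K\ge2$, set $u_j=1/2$ for $j<0$ and

$$u_k=K^{-k-1}u_{k-1}^2u_{k-1-r}^\nu.$$

This sequence is nonincreasing. Put $b_k=\ln(1/u_k)$. By (3), the maximum of $b_j\tau^{-j}$ over $-r-1\le j\le k$ grows by at most $(k+1)\tau^{-k}\ln K$ at step $k$. Hence $b_k\le C\tau^k\ln K$.

Apply Lemma 7 with $X=\{\theta_j:k-r\le j<k\}$, with $X'$ the older iterates, and with $\rho=u_{k-1-r}$. On $\mathcal E_k$, (24) gives

$$\phi(\theta^*)\ge\frac{c\,u_{k-1}^2u_{k-1-r}^\nu}{(k+1)^{Q+1}\tau^{2k}\ln^2K}.$$

By Lemma 6,

$$\sum_{k\ge0}P(\mathcal E_k\setminus\mathcal E_{k+1})\le C\ln^2K\sum_{k\ge0}(k+1)^{Q+1}\tau^{2k}K^{-k-1}.$$

The right side tends to zero as $K\to\infty$. So almost every outcome in $\Omega$ lies in $\bigcap_k\mathcal E_k$ for some integer $K$. This proves the claim.

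*Entire family.* In the following products, $l\ge0$ ranges over the values with $k-1-lr\ge0$. Put

$$\phi_0=\prod_l\mathrm{dist}(\cdot,\mathcal L_{k-1-lr})^2,\qquad u_k=K^{-(k+1)^2}\prod_lu_{k-1-lr}^2.$$

The nonzero polynomial $\phi_0$ is flat at $\theta_0,\dots,\theta_{k-1}$ and has degree at most $2k$. Every $\mathcal L_j$ meets $D$, so the absolute values of its coefficients sum to at most $C^k$. Thus

$$\|\phi_0\|_{\mathbb H}\le C^{k+1}\sqrt{(2k)!}\le C_1^{(k+1)^2}$$

for a constant $C_1$. Lemma 6, applied to $\phi_0/\|\phi_0\|_{\mathbb H}$, gives

$$P(\mathcal E_k\setminus\mathcal E_{k+1})\le2\sqrt r\,(C_1/K)^{(k+1)^2}.$$

The sum again tends to zero as $K\to\infty$.

Finally, $b_k=\ln(1/u_k)$ satisfies $b_k=2\sum_lb_{k-1-lr}+(k+1)^2\ln K$. The equation $\tau^r=2\tau^{r-1}+1$ is equivalent to $2\sum_{l\ge0}\tau^{-1-lr}=1$. The maximum argument used above gives $b_k\le C\tau^k\ln K$. □

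**Remark 4.** Theorems 1(iv) and 3 determine the optimal R-order on $C^{2,\nu}$ problems. The case $\nu=0$ shows that Theorem 1(ii) cannot be strengthened to an R-order above two. For $r=1$, the entire family gives the limit three of Brent, Winograd, and Wolfe [12].

### C. Sample methods

**Theorem 4.** *Let $1\le q\le r$ be an integer and let $\varsigma>(2+2^{1-q})^{r/(r-q+1)}$. Fix any sample method. On a random instance of the Hölder family with $\nu=1$, there is almost surely a finite number $C$ such that*

$$\|\theta_k-\theta^*\|\ge\exp(-C\varsigma^{k/r})\quad\text{for all }k.$$

*For $r\ge2$, the choice $q=\lceil\log_2r\rceil$ permits $\varsigma=2+O(r^{-1}\ln r)$.*

*Proof.* Fix $\zeta\in(0,1)$ and $K\ge6$. We define $\mathcal F_k$-measurable numbers $b_k$ recursively. If sample $i$ was queried at steps $j_1<\dots<j_p$ before step $k$, put

$$\ell_{k,i}=(1+\zeta)(2b_{j_p}+b_{j_{p-q}}),$$

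with the convention $b_{j_l}=1$ for $l\le0$. Let $b_k$ be the larger of $K(k+1)$ and the $q$th smallest of $\ell_{k,1},\dots,\ell_{k,r}$. By induction, $b_k$ is nondecreasing.

We first show that $\exp(-b_k)$ bounds the error from below. Let $\mathcal L_k$ be the affine hull of $\theta_k$ and the previous $q-1$ query points of sample $i_k$, or as many as exist. Define $\mathcal E_k$ as in Theorem 3, with $u_j=\exp(-b_j)$.

Since $\dim\mathcal L_k<q$, it has a unit normal supported on the $q$ indices with the smallest $\ell_{k,i}$. Let $i$ index a coordinate of largest modulus, so that $\ell_{k,i}\le b_k$. Apply Lemma 7 with $X$ the last $q$ query points of sample $i$ (or as many as exist), $X'$ its older ones, and $\rho=\exp(-b_{j_{p-q}})$. On $\mathcal E_k$,

$$\phi(\theta^*)\ge c\,b_k^{-Q-3}\exp\big(-b_k/(1+\zeta)\big).$$

Lemma 6 bounds the conditional probability of $\mathcal E_k\setminus\mathcal E_{k+1}$ by

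$$Cb_k^{Q+3}\exp\big(-\zeta b_k/(1+\zeta)\big)\le C_\zeta K^{-2}(k+1)^{-2}.$$

Hence, almost surely on $\Omega$, there is an integer $K$ with $\|\theta_k-\theta^*\|\ge\exp(-b_k)$ for all $k$.

It remains to bound the growth of $b_k$. For one sample, write $s_l=\ln b_{j_l}$ and attach to its $l$th query the interval

$$I_l=\Big(s_l,\ s_l+\ln\big((1+\zeta)(2+\exp(s_{l-q}-s_l))\big)\Big].$$

Let $\Lambda=\ln((1+\zeta)(2+2^{1-q}))$. We claim that $I_1\cup\dots\cup I_p$ has measure at most $(p+q)\Lambda$. This is trivial for $-q\le p\le0$, where the union is empty. For $p\ge1$ we use induction and distinguish two cases.

- If $s_p-s_{p-q}\ge(q-1)\ln2$, then $I_p$ has length at most $\Lambda$. The claim follows from the case $p-1$.
- Otherwise, the intervals $I_l$ with $\max\{1,p-q\}\le l\le p$ lie in one interval of length at most $(q-1)\ln2+\ln(3(1+\zeta))\le(q+1)\Lambda$. The claim follows from the case $p-q-1$.

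Now take $s$ with $\ln(K(k+1))<s\le\ln b_k$, and let $k'\le k$ be the first step with $\ln b_{k'}\ge s$. At least $r-q+1$ samples have $\ln\ell_{k',i}\ge s$. Each of them has already been queried, because an unqueried sample has $\ell_{k',i}<6\le K$. For each of them, $s$ lies in the interval of its last query before $k'$.

Integrating over $s$ and summing the claim over the samples gives

$$(r-q+1)\big(\ln b_k-\ln(K(k+1))\big)\le(k+rq)\Lambda.$$

Choose $\zeta$ so small that $\exp(r\Lambda/(r-q+1))<\varsigma$. Then $b_k\le C\varsigma^{k/r}$. □

**Remark 5.** On the instances (23), a spanning batch contains all $r$ samples. A method that evaluates such a batch at one point per iteration therefore has order at most $\tau_{r-1,1}\le2+2^{1-r}$ per $r$ sample evaluations, even on entire problems. For $r\ge6$, this is less than the order $2+1/(4r)$ of Algorithm 2.

## VI. Conclusion

The quadratic rate of [1] is not the limit of the information that the natural gradient method collects. Reusing past Jacobians gives superquadratic convergence under a local error bound and second-order differentiability. On $C^{2,\nu}$ problems, the optimal R-order per iteration is exactly $\tau_{r,\nu}$, which depends on the rank of the FIM and not on the number of parameters or samples. For scalar outputs, evaluating samples at separate points raises the gain over two from about $2^{-r}$ to about $1/r$.

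These results are local and asymptotic, and they assume exact arithmetic. They do not address the global theorem of [1], and we claim no practical speedup for large $r$. Two gaps remain open: the exact order for entire problems, which lies between $\tau_{r,1}$ and $\tau_{r-1,1}$, and the logarithmic factor between Theorems 2 and 4.
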